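\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand\Z{\mathbb Z}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\title[Cyclic orderings of uniformly dense matroids]{Cyclic Orderings of Uniformly Dense Matroids: a Sharp Bound, an Algorithm, and NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05B35, 05C42; Secondary 05C65, 05C85, 68Q17}
\begin{document}

\begin{abstract}
A matroid of rank $n\geq 1$ on $m$ elements is uniformly dense if every set $X$ has rank at least $n|X|/m$. We prove that the elements of such a matroid can be arranged on a circle so that any $n-1$ consecutive elements are independent, and at most $\gcd(m,n)-1$ of the $m$ sets of $n$ consecutive elements fail to be bases. The ordering is found in polynomial time from a rank oracle. For every value of the gcd, the bound is attained by a transversal matroid and by the cycle matroid of a simple outerplanar graph. In particular, the conjecture of Kajitani, Ueno and Miyano that no exceptions are needed is false. Deciding whether exceptions can be avoided is NP-complete in both classes. We deduce that the spectral decomposition of an unweighted hypergraph determines, to within one, the largest rank that a cyclic ordering can guarantee for all windows of a given length.
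\end{abstract}

\maketitle

\section{Introduction}

A hypergraph with $n$ vertices and $m \geq n$ hyperedges may be viewed as a system of $n$ servers and $m$ jobs, where the support of a job consists of the servers able to run it. A simple way to share the servers is the round robin. The jobs are placed on a circle, $n$ consecutive jobs are active, and at each step the oldest active job gives way to the next one. We want the active jobs to be matchable with the servers at every step.

For this to be possible, the hypergraph must be \emph{balanced}: no subgraph may have density (the number of hyperedges per vertex) exceeding $m/n$. Billig \cite{Bi} characterizes this condition by the existence of an \emph{optimal support matrix}. This is a non-negative $m\times n$ matrix, supported on the incidences of the hypergraph, with row sums $1$ and column sums $m/n$. He points out the analogy with doubly stochastic matrices and asks for the vertices of the resulting polytope \cite[Question 1.6]{Bi}. Averaging the matchings of a round robin gives an optimal support matrix, so round robins are natural candidates for the role of permutations. Whether one exists is an instance of a problem about matroids.

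\begin{definition}
Let $M$ be a matroid of rank $n\geq1$ on a set $E$ of size $m$. It is uniformly dense if $\rk X \geq n|X|/m$ for all $X\subset E$. A cyclic ordering is an enumeration $E=\{e_i \,|\, i\in\Z_m\}$. Its windows of length $w$ are the sets $\{e_{t-w+1},\ldots,e_t\}$, $t\in\Z_m$. Its defect is the number of $t$ for which the window of length $n$ is not a basis.
\end{definition}

\noindent
{\bf Cyclic Ordering Problem:} For a given uniformly dense matroid, find a cyclic ordering of the smallest defect.

\medskip

Kajitani, Ueno and Miyano \cite{KUM} observed in 1988 that uniform density is necessary for an ordering of defect $0$, and conjectured that it is sufficient. Their conjecture was proved for sparse paving matroids by Bonin \cite{Bo} and for paving matroids by McGuinness \cite{Mc}. B\'erczi, J\'anosik and M\'atrav\"olgyi \cite{BJM} proved it for split matroids that are disjoint unions of bases.

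The main result for general matroids is due to van den Heuvel and Thomass\'e \cite{HT}, who proved the conjecture when $g=\gcd(m,n)$ equals $1$. For arbitrary $g$, their theorem arranges the elements in blocks of size $g$ so that any $n/g$ consecutive blocks form a basis (see \cite[Section 4.1]{BJM}). This guarantees that one window in every $g$ is a basis, and that the windows of length $n-g+1$ are independent. Their proof comes with no bound on the running time.

Our main result applies to all values of $m$ and $n$.

\begin{theorem}
\label{main}
Every uniformly dense matroid of rank $n$ on $m$ elements has a cyclic ordering such that

(a) all windows of length $n-1$ are independent,

(b) the defect is at most $\gcd(m,n)-1$.

\noindent
Such an ordering can be found in polynomial time with $O(m^3n)$ calls to a rank oracle.
\end{theorem}

The greatest common divisor in (b) gives the exact answer in the worst case. Recall that the \emph{transversal matroid} of a hypergraph has as independent sets those sets of hyperedges that can be matched to distinct vertices.

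\begin{theorem}
\label{sharp}
For every $g\geq2$ there is a uniformly dense matroid with $\gcd(m,n)=g$ in which every cyclic ordering has defect at least $g-1$. It can be chosen to be the transversal matroid of a balanced hypergraph with hyperedges of size at most $2$. It can also be chosen to be the cycle matroid of a simple outerplanar graph.
\end{theorem}

Each of these matroids is a counterexample to the conjecture. For $g=2$ our hypergraph has $34$ vertices and $342$ hyperedges. The next theorem shows that the conjecture cannot be repaired by any condition testable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{hard}
Deciding whether a uniformly dense matroid has a cyclic ordering of defect $0$ is NP-complete in each of the two classes of Theorem \ref{sharp}, the input being the hypergraph or the graph.
\end{theorem}

The original question of \cite{KUM} concerns an arbitrary matroid and asks how long the independent windows can be made. The answer has the same shape as the theorems of Vizing and Holyer on edge coloring (see \cite{Ho}).

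\begin{corollary}
\label{length}
Let $M$ be a loopless matroid on $m\geq1$ elements. Let $w(M)$ be the largest $w\leq m$ for which some cyclic ordering has all windows of length $w$ independent, and set
$$w^*=\min_{X\neq\varnothing}\left\lfloor \frac{m\rk X}{|X|}\right\rfloor .$$
Then $w(M)\in\{w^*-1,w^*\}$. An ordering achieving $w^*-1$ can be found in polynomial time from a rank oracle, while deciding whether $w(M)=w^*$ is NP-complete for cycle matroids of simple outerplanar graphs.
\end{corollary}

For a hypergraph that is not balanced, the ranks of windows are governed by the spectral decomposition of \cite{Bi}, also known as the density decomposition (see \cite{Fu}). It is obtained by repeatedly factoring out the maximal subgraph of maximum density.

\begin{theorem}
\label{spectral}
Let $(V_1,E_1),\ldots,(V_k,E_k)$ be the spectral decomposition of an unweighted hypergraph with $m$ hyperedges. Fix $1\leq w\leq m$ and set
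$$\rho=\left\lfloor\sum_{r=1}^k\min\left(|V_r|,\frac wm|E_r|\right)\right\rfloor .$$
Every cyclic ordering of the hyperedges has a window of length $w$ whose rank in the transversal matroid is at most $\rho$. In some ordering, all windows of length $w$ have rank at least $\rho-1$, and all but at most $\gcd(m,w)-1$ of them have rank at least $\rho$.
\end{theorem}

In our examples $m/n$ is not an integer, so they have no bearing on Gabow's conjecture about two disjoint bases (see \cite{HT}). Also, the gcd is unbounded in the proof of Theorem \ref{hard}, which leaves the following open.

\begin{question}
Is it NP-hard to decide whether an ordering of defect $0$ exists when $\gcd(m,n)=2$?
\end{question}

Section \ref{prelim} fixes the notation and states an algorithmic form of the theorem of van den Heuvel and Thomass\'e. We derive Theorem \ref{main} from it in Section \ref{mproof}. Section \ref{spect} contains the applications to the spectral decomposition and to optimal support matrices. Theorems \ref{sharp} and \ref{hard} are proved in Sections \ref{trees} and \ref{npc}. The algorithm is presented in Section \ref{algo}.

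\section{Hypergraphs, matroids and intervals}
\label{prelim}

We refer to \cite{Ox} for the basics of matroid theory, and write $\rk$ and $\cl$ for rank and closure. A hypergraph $H=(V,E,\supp)$ is always unweighted. Its hyperedges have non-empty supports which together cover $V$, and different hyperedges may have equal supports. For $Y\subset E$ let $\supp Y$ be the union of the supports. By the deficiency form of Hall's theorem, the transversal matroid $M(H)$ has rank function
\begin{equation}
\label{hall}
\rk X=\min_{Y\subset X}\big(|X\setminus Y|+|\supp Y|\big).
\end{equation}

\begin{lemma}
\label{balanced}
Let $H$ have $n$ vertices and $m\geq n$ hyperedges. If $H$ has a support matrix with row sums $1$ and column sums $m/n$, then $H$ is balanced and $M(H)$ is uniformly dense of rank $n$.
\end{lemma}

\begin{proof}
Summing the rows indexed by $Y$ gives $|Y|\leq \frac mn|\supp Y|$, so $H$ is balanced. By (\ref{hall}) we get $\rk X\geq n|X|/m$, and in particular $\rk E=n$.
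\end{proof}

Elements of $\Z_D$ will be called \emph{times}. The \emph{interval} of length $\ell\leq D$ starting at $s$ is $[s,s+\ell)=\{s,\ldots,s+\ell-1\}\subset\Z_D$.

\begin{proposition}
\label{push}
Let $M$ be a matroid of rank $n$ on $E$. Let $D$ and $\omega(e)$, $e\in E$, be positive integers such that
\begin{equation}
\label{cond}
\omega(X):=\sum_{e\in X}\omega(e)\leq D\rk X\quad\text{for all }X\subset E.
\end{equation}
Then there is a map $\varphi:E\to\Z_D$ such that all sets
$$E(t)=\{e\in E \,|\, t\in[\varphi(e),\varphi(e)+\omega(e))\},\quad t\in\Z_D,$$
are independent. It can be found in time polynomial in $|E|$ and $D$, with $O(|E|^2nD)$ calls to a rank oracle.
\end{proposition}

The existence of $\varphi$ is \cite[Theorem 2.1]{HT}. Section \ref{algo} gives a self-contained proof which includes the bound on the running time.

\section{Proof of the Main Theorem}
\label{mproof}

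When $m$ and $n$ are coprime, van den Heuvel and Thomass\'e take $D=m$ and $\omega(e)=n$, and a divisibility argument shows that $\varphi$ is injective. We will obtain injectivity in all cases by making the intervals slightly too short and giving the missing length to one auxiliary element.

\begin{proof}[Proof of Theorem \ref{main}]
Write $m=ga$ and $n=gb$, where $g=\gcd(m,n)$. Since $a$ and $b$ are coprime, there are integers $D$ and $\ell$ with
$$bD-a\ell=1,\qquad m<D\leq m+a.$$
Then $0<\ell<D$, $\gcd(\ell,D)=1$ and $m\ell+g=nD$.

Let $M^+$ be the free extension of $M$ by an element $z$, so that $\rk(X\cup\{z\})=\min(\rk X+1,n)$ for $X\subset E$. Give $z$ weight $g$ and every other element weight $\ell$. For $X\subset E$ we have
$$\omega(X)=\ell|X|\leq \frac{nD}{m}|X|\leq D\rk X.$$
The weight of $X\cup\{z\}$ is at most $D\rk X+D$, and it is also at most the total weight $nD$. Hence (\ref{cond}) holds for $M^+$. Let $\varphi$ be given by Proposition \ref{push}. The $D$ independent sets $E(t)$ have total size $nD$, so all of them are bases of $M^+$.

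We claim that $\varphi$ is injective on $E\cup\{z\}$. Form a directed graph on $\Z_D$ with an arc from $\varphi(e)$ to $\varphi(e)+\omega(e)$ for each element $e$. Since $|E(t)|=|E(t-1)|$, the indegree of every $t$ equals its outdegree. Thus the arcs can be partitioned into simple directed cycles. A cycle with $i$ arcs that avoids $z$ would give $i\ell\equiv0 \pmod D$ with $1\leq i\leq m<D$, which is impossible. So there is only one cycle, and the claim follows.

Order $E$ cyclically according to the values of $\varphi$. Let $e\in E$ and $t=\varphi(e)$. The set $E(t)\setminus\{z\}$ consists of those $f\in E$ for which $\varphi(f)\in\{t-\ell+1,\ldots,t\}$. It is therefore a window ending at $e$. It is independent in $M$ and has $n$ or $n-1$ elements, which proves (a).

This window is a basis unless $\varphi(e)$ lies in the interval of $z$. That interval has $g$ times, and the first of them is $\varphi(z)$. By injectivity it contains $\varphi(e)$ for at most $g-1$ elements $e\in E$, which proves (b). The bound on the running time follows from $D\leq 2m$.
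\end{proof}

\begin{proof}[Proof of Corollary \ref{length}]
Suppose that all windows of length $w$ are independent. Summing the sizes of their intersections with $X$ gives $w|X|\leq m\rk X$, so $w\leq w^*$. On the other hand, $1\leq w^*\leq\rk E$, and the truncation of $M$ to rank $w^*$ is uniformly dense. Applying Theorem \ref{main}(a) to it, we get $w(M)\geq w^*-1$. The number $w^*$ is computed by minimizing the submodular functions $m\rk X-w|X|$ for $w=1,\ldots,m$, which takes polynomial time \cite{Sch}. For a uniformly dense matroid $w^*$ is the rank, so the last claim follows from Theorem \ref{hard}.
\end{proof}

\section{Spectral decomposition and support matrices}
\label{spect}

We use two properties of the spectral decomposition \cite[Section 4]{Bi}. Put $\alpha_r=|E_r|/|V_r|$, so that $\alpha_1>\ldots>\alpha_k$. First, $\supp E_r\subset V_1\cup\ldots\cup V_r$. Second, there is a support matrix with row sums $1$ which vanishes outside the blocks $E_r\times V_r$ and has column sums $\alpha_r$ on $V_r$. The second property implies
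\begin{equation}
\label{blocks}
|Y\cap E_r|\leq\alpha_r\,|V_r\cap\supp Y|\quad\text{for all }Y\subset E.
\end{equation}

\begin{proof}[Proof of Theorem \ref{spectral}]
Let $\theta=w/m\leq1$. By (\ref{hall}),
$$\sigma:=\min_{X\subset E}\big(\rk X+\theta|E\setminus X|\big)=\min_{Y\subset E}\big(|\supp Y|+\theta|E\setminus Y|\big).$$
If $Y$ contains a fraction $y_r$ of $E_r$, then (\ref{blocks}) gives
$$|\supp Y|+\theta|E\setminus Y|\geq\sum_r\big(y_r|V_r|+(1-y_r)\theta|E_r|\big)\geq\sum_r\min(|V_r|,\theta|E_r|).$$
Equality holds when $Y$ is the union of the sets $E_r$ with $\theta\alpha_r>1$. Thus $\rho=\lfloor\sigma\rfloor$.

A window $W$ satisfies $\rk W\leq\rk X+|W\setminus X|$ for every $X$. Averaging over the $m$ windows shows that one of them has rank at most $\sigma$, hence at most $\rho$.

For the other direction put $d=w-\rho\geq0$. The function
$$\rk' X=\min(|X|,\ \rk X+d,\ w)$$
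is the rank function of a matroid $M'$, obtained by truncating the union of $M(H)$ with a uniform matroid of rank $d$. Each of the three terms is at least $\theta|X|$; for the second one this follows from $\rho\leq\rk X+w-\theta|X|$. So $M'$ is uniformly dense of rank $w$. A set $X$ that is independent in $M'$ has $\rk X\geq|X|-d$. Now apply Theorem \ref{main} to $M'$.
\end{proof}

We return to the question from \cite{Bi}. Let $H$ be balanced with $m\geq n$. Given an ordering of defect $0$, match each window of length $n$ with $V$, and let $P_t$, $t\in\Z_m$, be the $0$--$1$ matrices of these matchings. The matrix $\frac1n\sum_tP_t$ is an optimal support matrix. We call matrices of this form \emph{cyclic}.

The optimal support matrices form a face of a transportation polytope, and it is classical that the vertices are the matrices whose non-zero entries form a forest \cite{KW}. The analogy with permutation matrices takes the following form.

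\begin{corollary}
Let $H$ be balanced with $m\geq n$. If $\gcd(m,n)=1$, then every vertex of the polytope of optimal support matrices is cyclic. For every $g\geq2$ there is such an $H$ with $\gcd(m,n)=g$ that has no cyclic matrix.
\end{corollary}

\begin{proof}
Let $A$ be a vertex, and shrink the support of each hyperedge to the non-zero positions of its row. By Lemma \ref{balanced} and the coprime case of Theorem \ref{main}, which is the theorem of \cite{HT}, the new hypergraph has a cyclic matrix $A'$. Both matrices $A\pm\varepsilon(A'-A)$ lie in the polytope for small $\varepsilon>0$, so $A'=A$. The second claim follows from Theorem \ref{sharp}.
\end{proof}

\section{Sharpness of the bound}
\label{trees}

One family of hypergraphs will serve for both Theorem \ref{sharp} and Theorem \ref{hard}. Let $g,b,k\geq2$ and $j_1,\ldots,j_p$ be integers with
\begin{equation}
\label{param}
2\leq j_i\leq\min(b,k+1),\qquad j_1+\ldots+j_p=gb-1,\qquad p\leq k+g.
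\end{equation}
A hyperedge with one vertex will be called a \emph{singleton}. The hypergraph $T$ has a \emph{root} carrying $k+g-p$ singletons, and $p$ branches of sizes $j_1,\ldots,j_p$. A \emph{branch of size $j$} consists of

\smallskip

(1) a \emph{center}, carrying $k-j+1$ singletons and joined to the root by an edge $x$, called the \emph{stem};

(2) $j-1$ \emph{leaves} $v$, each carrying $k$ singletons and joined to the center by an edge $y_v$.

\smallskip

A branch has $j$ vertices and $jk+1$ hyperedges. Setting $a=kb+1$, we see that $T$ has $n=gb$ vertices and $m=kn+g=ga$ hyperedges, and that $\gcd(m,n)=g$.

\begin{lemma}
\label{graph}
(a) $T$ is balanced, and $M(T)$ is uniformly dense of rank $n$.

\noindent
(b) The dual of $M(T)$ is the cycle matroid of a simple outerplanar graph, which can be constructed in polynomial time. It is uniformly dense, it has the same gcd, and each cyclic ordering has the same defect in it as in $M(T)$.
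\end{lemma}

\begin{proof}
(a) We construct a support matrix. Every singleton gives $1$ to its vertex. Each $y_v$ gives $1/b$ to $v$ and the rest to the center. The stem of a branch of size $j$ gives $j/b$ to the center and the rest to the root. A leaf receives $k+1/b$. A center and the root receive
$$(k-j+1)+(j-1)\Big(1-\frac1b\Big)+\frac jb\qquad\text{and}\qquad(k+g-p)+p-\frac{gb-1}{b},$$
and both numbers equal $k+1/b=m/n$. Now apply Lemma \ref{balanced}.

(b) The edges of size $2$ form a tree on $V$. Build a graph $G$ by adding a vertex $\infty$ and replacing each singleton at $v$ with an edge from $v$ to $\infty$. A set of hyperedges can be matched bijectively with $V$ precisely when each component of the forest that it forms on $V$ carries exactly one of its singletons. This is the condition for being a spanning tree of $G$. Hence $M(T)$ is the cycle matroid of $G$.

Draw the tree in a disc, with the singletons as segments running to the boundary, and collapse the boundary to the point $\infty$. This embeds $G$ in the sphere with every face incident to $\infty$, so the dual graph is outerplanar. All vertices in $V$ have degree at least $3$ in $G$. Thus at least $3|U|-2(|U|-1)\geq3$ edges leave any non-empty $U\subset V$, and the dual graph is simple.

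The dual rank of $X$ is $|X|-n+\rk(E\setminus X)\geq(m-n)|X|/m$, and $\gcd(m,m-n)=g$. Finally, windows of length $m-n$ are the complements of windows of length $n$.
\end{proof}

By part (b), it is enough to prove Theorems \ref{sharp} and \ref{hard} for the matroids $M(T)$. We need a relaxation of cyclic orderings in which several hyperedges may share a position.

\begin{definition}
Let $h\geq2$. An $h$-schedule of $T$ assigns to every hyperedge $e$ an interval $I_e\subset\Z_{ha}$ of length $hb$, in such a way that $\{e \,|\, t\in I_e\}$ is a basis for every time $t$. The color of $e$ is the starting time of $I_e$ modulo $h$.
\end{definition}

An ordering of defect $0$ is the same thing as a $g$-schedule in which all starting times are distinct. The next proposition is the key to both negative results. It says that a branch cannot be divided between the colors, apart from a small remainder.

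\begin{proposition}
\label{rigid}
In any $h$-schedule of $T$, each branch of size $j$ contains at least $(j-2)k$ hyperedges of one color.
\end{proposition}

\begin{proof}
Put $\ell=hb$, so that there are $k\ell+h$ times. At each time fix a matching of the current basis with $V$.

Consider first a leaf $v$. The intervals of its $k$ singletons are disjoint, so they leave uncovered a set $G_v$ of $h$ times. These are exactly the times when $y_v$ is matched to $v$, and so $G_v\subset I_{y_v}$. An interval of length $\ell$ cannot lie in $I_{y_v}$ strictly between two points of $G_v$. Hence $G_v$ is an interval, and the intervals of the singletons tile its complement. All of them start at the same time as $G_v$ modulo $h$. We call this residue the color of $v$.

Now consider the center. Let $Y$ consist of its singletons and the edges $y_v$, so that $|Y|=k$. For $e\in Y$ let $W_e$ be the set of times when $e$ is matched to the center. Thus $W_e=I_e$ for a singleton, and $W_e=I_e\setminus G_v$ for $e=y_v$. Let $Z\subset I_x$ be the set of times when the stem is matched to the center. The sets $W_e$ and $Z$ partition $\Z_{ha}$, which gives $|Z|=jh$.

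Let $J$ be the complement of $I_x$. It is an interval of length greater than $\ell$. Since $W_e$ avoids $Z$, at most $\ell-jh$ of its points lie in $I_x$. Therefore
$$|I_e\cap J|\geq
\begin{cases}
jh, &\text{if $e$ is a singleton},\\
(j-1)h+|G_v\cap J|, &\text{if $e=y_v$}.
\end{cases}$$
There are $j-1$ leaves, so in both cases
\begin{equation}
\label{stick}
|I_e\cap J|>\sum_{v}|G_v\cap J|\quad\text{for all }e\in Y.
\end{equation}

For each color $c$ define the function
$$F_c=\sum_{e\in Y\text{ of color }c}\one_{I_e}\ -\sum_{v\text{ of color }c}\one_{G_v}.$$
We have $\sum_cF_c=1-\one_Z$, which equals $1$ on $J$. The difference $F_c(t)-F_c(t-1)$ can be non-zero only if $t\equiv c\pmod h$, so jumps of different functions $F_c$ cannot cancel. Consequently each $F_c$ takes a constant integer value $\kappa_c$ on $J$, and $\sum_c\kappa_c=1$.

If the color $c$ occurs in $Y$, then the sum of $F_c$ over $J$ is positive by (\ref{stick}), and $\kappa_c\geq1$. If it does not occur, this sum lies between $-(j-1)h$ and $0$. Since $(j-1)h<|J|$, we then have $\kappa_c=0$, and $G_v\cap J=\varnothing$ for all leaves of color $c$. It follows that all of $Y$ has one color, and that $G_v\subset I_x$ for every leaf $v$ of a different color.

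Let $v$ be a leaf of a different color. The interval $I_{y_v}$ meets $I_x$, and it meets $J$ by (\ref{stick}). So it contains one of the two endpoints of $J$. This endpoint is not in $G_v$, hence it belongs to $W_{y_v}$. The sets $W_e$ are disjoint, so there are at most two such leaves. The set $Y$ and the singletons at the remaining leaves give at least $k+(j-3)k$ hyperedges of one color.
\end{proof}

We call the color of $Y$ the \emph{main color} of the branch.

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $p=g+1$ branches of the same size $j$, where
$$j=2g^2+2g-1,\qquad b=j+2g+2,\qquad k=j-1.$$
Then $(g+1)j=gb-1$, and (\ref{param}) holds. For $g=2$ we get $j=11$, $b=17$, $k=10$, $n=34$ and $m=342$.

Suppose that an ordering $(e_i)$ has defect at most $g-2$. Then there are two residue classes modulo $g$ such that the window of length $n$ ending at $e_t$ is a basis for all $t$ in these classes. After a rotation, the residues are $0$ and $u$, where $0<u<g$. Keep only the $2a$ times in these two classes, and renumber them in cyclic order by $\Z_{2a}$.

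The element $e_i$ lies in the windows with $t\in[i,i+gb)$. Exactly $2b$ of these times are kept, and they are consecutive in $\Z_{2a}$. So we obtain a $2$-schedule. The first kept time in $[i,i+gb)$ has residue $u$ precisely when $i$ has one of the residues $1,\ldots,u$. Thus the two color classes have sizes $ua$ and $(g-u)a$.

There are $g+1$ branches. Hence some color whose class has size $sa$, with $1\leq s\leq g-1$, is the main color of at least $s+1$ branches. However,
$$(s+1)(j-2)-sb=j-2-s(2g+4)\geq j-2-(g-1)(2g+4)=1.$$
By Proposition \ref{rigid}, this class has at least $(sb+1)k>sbk+s=sa$ elements, a contradiction.
\end{proof}

\section{NP-completeness}
\label{npc}

Proposition \ref{rigid} lets us treat branches as items and colors as bins of capacity $a$. We also need a converse, which shows that a branch can be given any color we like. In this section times belong to $\Z_m$, where $m=kn+g$.

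\begin{lemma}
\label{fill}
Consider a branch of size $j$, an interval $I_x$ of length $n$ for its stem, and an interval $Z\subset I_x$ of length $jg$ starting at a time $\zeta$. The other $jk$ hyperedges of the branch can be given intervals of length $n$, with starting times congruent to $\zeta$ modulo $g$, so that the following holds. At each time $t$, those of them whose intervals contain $t$, together with the stem if $t\in Z$, can be matched bijectively with the vertices of the branch.
\end{lemma}

\begin{proof}
Match the stem to the center during $Z$. The complement of $Z$ has length $(k-j+1)n+(j-1)(n-g)$. Cut it into intervals of length $n$ for the singletons at the center and intervals $W_v$ of length $n-g$ for the leaves. Let $G_v$ be the $g$ times that follow $W_v$. Give $y_v$ the interval $W_v\cup G_v$, and match it to the center during $W_v$ and to $v$ during $G_v$. Finally, cut the complement of $G_v$ into $k$ intervals of length $n$ for the singletons at $v$. All lengths used are divisible by $g$.
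\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
The problem clearly belongs to NP. We give a reduction from 3-Partition. Its input consists of integers $B,s_1,\ldots,s_{3q}$ with $B/4<s_i<B/2$ and $\sum s_i=qB$. It asks whether the numbers $s_i$ can be divided into $q$ triples of sum $B$, and it is NP-complete when the input is written in unary \cite{GJ}. Set
$$g=q+1,\qquad b=9B,\qquad k=b+2q.$$
Let $T$ have $3q$ ordinary branches of sizes $9s_i$ and one special branch of size $b-1$. Conditions (\ref{param}) hold, the root carries $k-2q$ singletons, and $T$ has polynomial size.

Suppose that $T$ has an ordering of defect $0$. It is a $g$-schedule in which each color class has $a=bk+1$ elements. By Proposition \ref{rigid}, the sizes of the branches with a given main color satisfy $\sum(j_i-2)\leq b$. The special branch contributes $b-3$ to such a sum and an ordinary branch contributes at least $7$, so the special branch shares its main color with no other. Any four ordinary branches contribute at least $9(B+1)-8>b$. Therefore each of the remaining $q$ colors is the main color of exactly three ordinary branches. For such a triple, $9\sum s_i-6\leq9B$, so $\sum s_i\leq B$. Since the total is $qB$, every triple has sum $B$.

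Conversely, suppose that the required triples exist, and number them by $c=1,\ldots,q$. For each branch we will choose intervals $Z\subset I_x$ and complete the branch by Lemma \ref{fill}. The stem is matched to the root during $I_x\setminus Z$. We obtain a $g$-schedule provided that the sets $I_x\setminus Z$ and the intervals of the singletons at the root partition $\Z_m$.

Let triple $c$ have branches of sizes $j',j'',j'''$, whose sum is $b$. Put $\tau=(2c-1)n$ and $\zeta=\tau-g+c$. Take three consecutive intervals $Z',Z'',Z'''$ of lengths $j'g,j''g,j'''g$, with $Z''$ starting at $\zeta$. Give the three stems the intervals
$$I'=[\tau-n,\tau),\qquad I''=Z'\cup Z''\cup Z''',\qquad I'''=[\tau,\tau+n).$$
Each has length $n$. Since $\tau-g<\zeta<\tau$, we have $Z'\subset I'$ and $Z'''\subset I'''$. The three sets
$$I'\setminus Z',\qquad I''\setminus Z''=Z'\cup Z''',\qquad I'''\setminus Z'''$$
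therefore partition $[\tau-n,\tau+n)$. Together, the triples cover $[0,2qn)$.

Cover $[2qn,kn)$ by the intervals of the $k-2q$ singletons at the root. Give the special stem the interval $[kn,kn+n)$, and let its set $Z$ consist of the last $(b-1)g$ times of this interval. The special stem then covers the remaining $g$ times $[kn,m)$. This completes the $g$-schedule.

It remains to check that the starting times are distinct. Color $c\geq1$ is used by the middle stem of triple $c$ and by the $bk$ hyperedges of that triple other than stems. All other hyperedges have color $0$. So each of the $g$ colors is used exactly $a$ times. Let $\mu(t)$ be the number of intervals starting at $t$. Every time lies in exactly $n$ intervals, which implies $\mu(t)=\mu(t-n)$. Since $\gcd(m,n)=g$, the function $\mu$ is constant on each residue class modulo $g$. Such a class has $a$ times, and hence $\mu=1$ everywhere.
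\end{proof}

\section{Algorithm for finding a cyclic ordering}
\label{algo}

It remains to prove Proposition \ref{push}. As in \cite{HT}, we push intervals forward one step at a time. The new point is to unroll the circle and to let an element move only if it is spanned by elements on the same lap or a later one. The number of laps plays the role of the label in a push-relabel algorithm, and Lemma \ref{bound} below is modelled on the usual gap argument for such algorithms \cite{GT,FM}.

The algorithm maintains a map $\varphi$ from $E$ to the non-negative integers. For an integer $t\geq0$ define
\begin{align*}
L_t&=\{e \,|\, \varphi(e)\leq t<\varphi(e)+\omega(e)\},\\
S_t&=L_t\cup L_{t+D}\cup L_{t+2D}\cup\ldots,\\
R_t&=L_t\cup L_{t+1}\cup L_{t+2}\cup\ldots=\{e \,|\, t<\varphi(e)+\omega(e)\}.
\end{align*}
For $0\leq t<D$, the set $S_t$ is the set $E(t)$ associated with $\varphi$ modulo $D$. Note that $\omega(e)\leq D$ by (\ref{cond}). Call $e$ \emph{pushable} if $e\in\cl(S_{\varphi(e)}\setminus\{e\})$.

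\medskip

\noindent
Step 0. Set $\varphi(e)=0$ for all $e$.

\noindent
Step 1. While there is a pushable element $e$, increase $\varphi(e)$ by $1$.

\noindent
Step 2. Return $\varphi$ modulo $D$.

\begin{lemma}
\label{invariant}
Throughout the algorithm, $\cl S_t=\cl R_t$ for all $t\geq0$.
\end{lemma}

\begin{proof}
We always have $S_t\subset R_t$, and initially $L_t=S_t=R_t$. Suppose that $e$ is pushed from position $y$. A set $S_t$ can lose $e$ only if $t\leq y$ and $t\equiv y\pmod D$. In that case it contains $S_y\setminus\{e\}$, which spans $e$. So none of the closures $\cl S_t$ shrinks. The only set $R_t$ that changes is the one with $t=y+\omega(e)$. It gains $e$, and so does the corresponding $S_t$.
\end{proof}

\begin{lemma}
\label{progress}
If some $S_t$ is dependent, then some element is pushable.
\end{lemma}

\begin{proof}
Take the largest $t$ for which $S_t$ is dependent, and a circuit $C\subset S_t=L_t\cup S_{t+D}$. Then $C$ meets $L_t$. Choose $e\in C\cap L_t$ with the largest position $y=\varphi(e)$. We have $y\leq t$ and $C\cap L_t\subset L_y$. By Lemma \ref{invariant},
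$$C\setminus L_t\subset S_{t+D}\subset R_{y+D}\subset\cl S_{y+D}.$$
Since $\omega(e)\leq D$, the set $S_{y+D}$ does not contain $e$, and so it lies in $S_y\setminus\{e\}$. Thus $S_y\setminus\{e\}$ spans $C\setminus\{e\}$, which in turn spans $e$.
\end{proof}

\begin{lemma}
\label{bound}
If $e$ is pushable, then $\varphi(e)<nD$.
\end{lemma}

\begin{proof}
Let $y=\varphi(e)$, and let $t$ satisfy $0\leq t\leq y$ and $t\equiv y\pmod D$. The set $S_t$ contains $S_y$, so it is dependent. We claim that $\rk R_t>\rk R_{t+D}$. Otherwise, by Lemma \ref{invariant}, all the sets $S_t,\ldots,S_{t+D-1}$ have rank $\rk R_t$. The first of them is dependent, and therefore
$$D\rk R_t<\sum_{i=0}^{D-1}|S_{t+i}|\leq\sum_{u\geq t}|L_u|\leq\omega(R_t).$$
This contradicts (\ref{cond}) and proves the claim. There are $\lfloor y/D\rfloor+1$ such values of $t$, and the rank drops at each of them. Hence $\lfloor y/D\rfloor+1\leq n$.
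\end{proof}

By Lemma \ref{bound}, the algorithm stops after at most $|E|nD$ pushes. By Lemma \ref{progress}, all sets $S_t$ are then independent. Finding a pushable element takes at most $2|E|$ rank evaluations. This proves Proposition \ref{push} and completes the proof of Theorem \ref{main}.

\begin{thebibliography}{99}

\bibitem{BJM} K.~B\'erczi, \'A.~J\'anosik, B.~M\'atrav\"olgyi, \emph{Cyclic ordering of split matroids}, arXiv:2411.01061.

\bibitem{Bi} Y.~Billig, \emph{Dense clusters in hypergraphs}, arXiv preprint, April 2023.

\bibitem{Bo} J.~E.~Bonin, \emph{Basis-exchange properties of sparse paving matroids}, Adv. in Appl. Math. {\bf 50} (2013), 6--15.

\bibitem{FM} A.~Frank, Z.~Mikl\'os, \emph{Simple push-relabel algorithms for matroids and submodular flows}, Jpn. J. Ind. Appl. Math. {\bf 29} (2012), 419--439.

\bibitem{Fu} S.~Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. {\bf 5} (1980), 186--196.

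\bibitem{GJ} M.~R.~Garey, D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{GT} A.~V.~Goldberg, R.~E.~Tarjan, \emph{A new approach to the maximum-flow problem}, J. ACM {\bf 35} (1988), 921--940.

\bibitem{HT} J.~van den Heuvel, S.~Thomass\'e, \emph{Cyclic orderings and cyclic arboricity of matroids}, J. Combin. Theory Ser. B {\bf 102} (2012), 638--646; arXiv:0912.2929.

\bibitem{Ho} I.~Holyer, \emph{The NP-completeness of edge-coloring}, SIAM J. Comput. {\bf 10} (1981), 718--720.

\bibitem{KUM} Y.~Kajitani, S.~Ueno, H.~Miyano, \emph{Ordering of the elements of a matroid such that its consecutive $w$ elements are independent}, Discrete Math. {\bf 72} (1988), 187--194.

\bibitem{KW} V.~Klee, C.~Witzgall, \emph{Facets and vertices of transportation polytopes}, in: Mathematics of the Decision Sciences, Part I, Amer. Math. Soc., 1968, 257--282.

\bibitem{Mc} S.~McGuinness, \emph{Cyclic orderings of paving matroids}, arXiv:2308.12239.

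\bibitem{Ox} J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Sch} A.~Schrijver, \emph{A combinatorial algorithm minimizing submodular functions in strongly polynomial time}, J. Combin. Theory Ser. B {\bf 80} (2000), 346--355.

\end{thebibliography}

\end{document}
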